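# Convexity of linear joint chance constraints with elliptical rows and an arbitrary decision-independent copula

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25, 62H05

**Keywords:** Linear joint chance constraints; Copulas; Elliptical distributions; Eventual convexity

**Abstract.** We study a linear joint chance constraint with $K\ge2$ elliptically distributed rows and $n\ge2$ variables. The copula of the constraint values is assumed to be the same at every nonzero decision, and is otherwise arbitrary. If the scale matrices are proportional and $n>\max(K,3)$, the feasibility set is convex above an explicit probability level, with no condition on the tails. The bound on $n$ is exact: in every smaller dimension, eventual convexity can fail for normal rows. For arbitrary scale matrices, we prove convexity above an explicit level when $n>K^2(K+3)$ and the tails decay fast enough.

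## 1. Introduction

This paper concerns the chance constrained linear program

$$\min\ c^\top x\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q.\tag{1}$$

Here $Q\subset\mathbb R^n$ is convex, $D\in\mathbb R^K$, $p\in(0,1)$, and the rows of the random matrix $V=[v_1,\dots,v_K]^\top$ are elliptically distributed. Their joint law need not be elliptical. We take $n,K\ge2$, put $J=\{1,\dots,K\}$, and write $S(p)$ for the feasibility set. It is *eventually convex* if it is convex for all $p$ close enough to 1.

Prékopa [1] proved convexity for $p\ge1/2$ when $V$ is jointly normal and all covariance and cross-covariance matrices of its rows are multiples of one matrix. Henrion and Strugarek [2] obtained eventual convexity under independence by means of $r$-decreasing densities. Copulas were brought in by Henrion and Strugarek [3] and van Ackooij [4], who impose generalized concavity on the copula. Cheng et al. [5] treated (1) under the assumption that the copula $C_x$ of $Vx$ is Archimedean and does not depend on $x$. Van Ackooij and Malick [6] used the radial decomposition of a jointly elliptical vector, and Laguel et al. [7] developed both approaches further.

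Nguyen, Lisser and Liu [8] allow $C_x$ to be a Gumbel–Hougaard copula whose parameter varies with $x$, and Zhang and Lisser [9] extend their analysis. However, the family $(C_x)$ cannot be chosen freely, because one matrix has to produce all its members. For instance, the hypotheses of [8] force the parameter to be constant on the interior of $Q$ (Remark 1). This suggests a question that we have not found in the literature. *If a random matrix has the same copula at every decision, is any hypothesis on that copula needed for convexity?*

The answer depends on the number of variables. Our contributions, all for a copula that is constant on $\mathbb R^n\setminus\{0\}$, are as follows.

- For proportional scale matrices and $n>\max(K,3)$, the set $S(p)$ is convex above an explicit level (Theorem 1). Unlike [5,8,9], we need neither a family of copulas nor $r$-decreasing densities. Unlike [1,6], we do not need joint ellipticity.
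- For arbitrary scale matrices, $n>K^2(K+3)$ suffices, together with a tail condition that holds for normal, Laplace and Kotz type rows (Theorem 2).
- Whenever $2\le n\le\max(K,3)$, eventual convexity fails for some matrix whose rows are normal with identity covariance (Theorem 3). Thus the dimension in Theorem 1 is exact for every $K$.

Two tools come from earlier work. The use of Tverberg's theorem to find a subspace on which several quadratic forms are proportional is due to Knill et al. [10]; see also [11]. Conditioning on everything but a radial variable is the method of [6]. In our setting no common radial variable is given, and its existence has to be proved.

Section 2 gives the preliminaries and a representation of the constraint values. Section 3 derives a concavity property of their distribution function. The three theorems are proved in Section 4, and Section 5 concludes.

## 2. Basic concepts and preliminary results

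**Definition 1.** A random vector $z\in\mathbb R^n$ is *spherical* if its law is invariant under orthogonal maps. For $\Sigma$ positive definite, $\mu+\Sigma^{1/2}z$ is then *elliptical*, with location $\mu$ and scale matrix $\Sigma$.

**Definition 2.** The *copula* of a random vector $\xi$ with continuous marginal distribution functions $F_i$ is the distribution function of $(F_1(\xi_1),\dots,F_K(\xi_K))$.

**Definition 3** ([2]). A density $f$ is *$r$-decreasing* with threshold $t^*>0$ if it is continuous on $(0,\infty)$ and $t^rf(t)$ is strictly decreasing for $t>t^*$.

**Proposition 1** (see [12]). *Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $K<m$. The first $K$ coordinates of $u$ have a density proportional to $(1-\|y\|^2)^{(m-K-2)/2}$ on the unit ball of $\mathbb R^K$.*

**Proposition 2** (Tverberg [13]). *Any family of $(d+1)(m-1)+1$ points of $\mathbb R^d$ can be partitioned into $m$ parts whose convex hulls have a common point.*

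### 2.1. Reformulation of the probability function

Throughout, $v_i=\mu_i+\Sigma_i^{1/2}z_i$, where $z_i$ is spherical and $\mathbb P\{z_i=0\}=0$. The distribution function $F_i$ of one coordinate of $z_i$ is then continuous. For $x\ne0$, let

$$\sigma_i(x)=\sqrt{x^\top\Sigma_ix},\qquad \xi_i(x)=\frac{(v_i-\mu_i)^\top x}{\sigma_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^\top x}{\sigma_i(x)}.$$

The vector $\xi(x)$ has marginals $F_i$ and copula $C_x$. We also put

$$M_i=\sqrt{\mu_i^\top\Sigma_i^{-1}\mu_i},\qquad \ell=\dim\operatorname{span}\{\Sigma_1,\dots,\Sigma_K\}\le K,\qquad \bar K=\max(K,3).$$

The scale matrices are proportional exactly when $\ell=1$.

**Assumption 1.** The copula $C_x$ is the same for all $x\neq0$.

Under this assumption all $\xi(x)$ have the law of one vector $\xi$. If $G$ is its distribution function, then

$$\mathbb P\{Vx\le D\}=G(g_1(x),\dots,g_K(x)),\qquad x\ne0.\tag{2}$$

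For light tails, it is enough to check the assumption locally.

**Lemma 1.** *Suppose that $\mathbb Ee^{\varepsilon\|z_i\|}<\infty$ for some $\varepsilon>0$ and all $i\in J$. If $C_x$ is constant on a nonempty open set, then Assumption 1 holds.*

**Proof.** See Appendix A. □

**Remark 1.** In [8], $C_x$ is the Gumbel–Hougaard copula with parameter $1/\kappa(x)$, and Assumption 3(iii) there makes the Hessian $H_\kappa$ positive semidefinite. Since $\xi(\lambda x)=\xi(x)$ for $\lambda>0$, we have $x^\top\nabla\kappa=0$ on the interior of $Q$. Differentiation gives $H_\kappa x=-\nabla\kappa$, so $x^\top H_\kappa x=0$. Hence $H_\kappa x=0$ and $\nabla\kappa=0$.

**Remark 2.** Assumption 1 holds in the following two nonparametric classes.

(a) Let $\ell=1$ and $z_i=Ow_i$, where the nonzero vectors $w_1,\dots,w_K$ have any joint law and $O$ is an independent uniform orthogonal matrix. These are rotation invariant matrix laws as studied by Dawid [14]. They include the model of [1] and its mixtures over the correlations between rows.

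(b) Let the $\Sigma_i$ be arbitrary and $z_i=R_iu_i$. The radii $R_i>0$ have any joint law, and the $u_i$ are uniform directions, independent of each other and of the radii.

The assumption also restricts the copula. It implies that $\xi$ and $-\xi$ have the same law. With finite variances, $\mathbb E[\xi_i\xi_j]\,\sigma_i(x)\sigma_j(x)$ is a polynomial in $x$, so $\xi_i$ and $\xi_j$ are uncorrelated unless $\Sigma_i$ and $\Sigma_j$ are proportional.

The next lemma confines the analysis to the region where the $g_i$ are large.

**Lemma 2.** *Let $\tau_i\ge M_i$ and $p>\max_iF_i(\tau_i)$. Consider a segment joining two distinct points of $S(p)$. If it contains the origin, it lies in $S(p)$. Otherwise, $g_i>\tau_i$ on the segment for all $i\in J$.*

**Proof.** See Appendix A. □

We shall differentiate along lines $s\mapsto x+sh$, where $h\ne0$ and $g_i(x)>0$. Set

$$a_i=\frac{\mu_i^\top h}{D_i-\mu_i^\top x},\qquad b_i=\frac{x^\top\Sigma_ih}{\sigma_i(x)^2},\qquad N_i=\frac{\sigma_i(h)}{\sigma_i(x)}.$$

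At $s=0$,

$$(\log g_i)'=-(a_i+b_i),\qquad(\log g_i)''=2b_i^2-a_i^2-N_i^2,\tag{3}$$

and the Cauchy–Schwarz inequality gives

$$|b_i|\le N_i,\qquad |a_i|\le M_iN_i/g_i(x).\tag{4}$$

### 2.2. Representation of $\xi$

Since the law of $\xi(x)$ does not depend on $x$, it is unchanged when $x$ is drawn at random. We draw $x$ from an ellipsoid on which every $\sigma_i$ is constant.

**Lemma 3.** *Let Assumption 1 hold, and let $m\ge2$ satisfy $n>\ell^2(m-1)$. Then $\xi$ has the law of $Wu$, where $W$ is a random $K\times m$ matrix and $u$ is independent of $W$ and uniform on the unit sphere of $\mathbb R^m$.*

**Proof.** See Appendix B. □

## 3. Concavity of $G$ in power coordinates

Let $\gamma=\bar K-1$, so that $\gamma\ge2$. The following lemma takes the place of a concavity hypothesis on the copula.

**Lemma 4.** *If Assumption 1 holds and $n>\ell^2\bar K$, then*

$$H(s)=G\big(s_1^{1/\gamma},\dots,s_K^{1/\gamma}\big)$$

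*is concave on $(0,\infty)^K$.*

**Proof.** *Step 1: reductions.* Apply Lemma 3 with $m=\bar K+1$. Averages of concave functions are concave, so we may treat a deterministic $W$. If $K=2$, append a zero row to $W$. Thus we may assume $K\ge3$, $m=K+1$ and $\gamma=K-1$.

For $t_i>0$ we have $\mathbb P\{(Wu)_i=t_i\}=0$. Hence convergence in law to $Wu$ gives pointwise convergence of distribution functions on $(0,\infty)^K$, and this preserves concavity. We may therefore assume that $W$ has rank $K$. We may also replace $Wu$ by $RWu$, where $R$ is independent of $u$ and has a smooth density with compact support in $(0,\infty)$.

Let $q(\zeta)=\zeta^\top(WW^\top)^{-1}\zeta$. By Proposition 1, $RWu$ has the density

$$\zeta\mapsto\int_0^\infty k(a)\,(a-q(\zeta))_+^{-1/2}\,da=\int_0^\infty k(q(\zeta)+a)\,a^{-1/2}\,da,$$

where $k\ge0$ is smooth with compact support, and $y_+^{-1/2}$ means $0$ for $y\le0$. This density is smooth and compactly supported. So $G$ is smooth, and $\partial_i\partial_jG\ge0$ for $i\ne j$.

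*Step 2: monotonicity along rays.* Fix $i\in J$ and $t\in(0,\infty)^K$. Let $\Gamma=\{y\ge0:y_i=0\}$, a cone of dimension $K-1$. For $\lambda>0$, the substitution $\zeta=\lambda(t-y)$ gives

$$\lambda^{2-K}(\partial_iG)(\lambda t)=\int_0^\infty k(a)\,I(a/\lambda^2)\,da,\qquad I(a)=\int_\Gamma(a-q(t-y))_+^{-1/2}\,dy.\tag{5}$$

We claim that $I$ is nondecreasing. Use polar coordinates $y=r\theta$ in $\Gamma$. For fixed $\theta$, write $q(t-r\theta)=q(\theta)(r-r_0)^2+q_0$. The radial integral vanishes for $a\le q_0$. For $a>q_0$, put $L=\sqrt{(a-q_0)/q(\theta)}$ and $r=r_0+L\cos\phi$. Then

$$\int_0^\infty r^{K-2}(a-q(t-r\theta))_+^{-1/2}\,dr=q(\theta)^{-1/2}\int_0^\pi(r_0+L\cos\phi)_+^{K-2}\,d\phi.$$

Because $K\ge3$, the right side is a nonnegative, even and convex function of $L$. It is therefore nondecreasing for $L\ge0$, which proves the claim. Consequently the left side of (5) is nonincreasing in $\lambda$.

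*Step 3: the Hessian.* With $t_j=s_j^{1/\gamma}$, we have $\partial_iH(s)=\gamma^{-1}t_i^{2-K}\partial_iG(t)$. By Step 2, $(\partial_iH)(\lambda s)$ is nonincreasing in $\lambda$. The Hessian $(H_{ij})$ thus satisfies $\sum_jH_{ij}s_j\le0$, and $H_{ij}\ge0$ for $i\ne j$. For every $y\in\mathbb R^K$,

$$\sum_{i,j}H_{ij}y_iy_j=\sum_i\frac{y_i^2}{s_i}\sum_jH_{ij}s_j-\frac12\sum_{i\ne j}H_{ij}s_is_j\Big(\frac{y_i}{s_i}-\frac{y_j}{s_j}\Big)^2\le0.\qquad\square$$

## 4. Convexity of the feasibility set $S(p)$

We begin with proportional scale matrices. The marginals $F_i$ may differ from row to row and need not have any moments.

**Theorem 1.** *Let Assumption 1 hold, let $\Sigma_1,\dots,\Sigma_K$ be proportional, and let $n>\max(K,3)$. Then $S(p)$ is convex for every*

$$p>p_1^*:=\max_{i\in J}F_i\Big(M_i\sqrt{\max(K-2,1)}\Big).$$

**Proof.** Apply Lemma 2 with $\tau_i=M_i\sqrt{\gamma-1}$. It remains to consider a segment that has endpoints $x_1,x_2\in S(p)$, avoids the origin, and satisfies $g_i>\tau_i$. Suppose that it contains a point $x_0\notin S(p)$.

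By Lemma 4, $H$ has a supergradient $\beta$ at $(g_i(x_0)^\gamma)_{i\in J}$. Since $H$ is nondecreasing, $\beta\ge0$. Put $\Lambda=\sum_i\beta_ig_i^\gamma$. By (2),

$$\Lambda(x_j)-\Lambda(x_0)\ge G(g(x_j))-G(g(x_0))>0,\qquad j=1,2.$$

Hence $\beta\ne0$, and $\Lambda$ attains its minimum over the segment at an interior point $x$.

Differentiate at $x$ in the direction $h=x_2-x_1$. By proportionality, $b_i=b$ and $N_i=N>0$ do not depend on $i$. The weights $\pi_i=\beta_ig_i(x)^\gamma/\Lambda(x)$ sum to one, and $\Lambda'=0$ means that $\sum_i\pi_ia_i=-b$. Using (3),

$$\begin{aligned}\frac{\Lambda''}{\gamma\Lambda}&=\sum_i\pi_i\big[\gamma(a_i+b)^2+2b^2-a_i^2-N^2\big]\\&=(\gamma-1)\sum_i\pi_ia_i^2-(\gamma-2)b^2-N^2.\end{aligned}$$

By (4) and $g_i>\tau_i$, we have $(\gamma-1)a_i^2<N^2$. Since $\gamma\ge2$, it follows that $\Lambda''<0$, which is impossible at an interior minimum. □

For general scale matrices we use their largest relative condition number,

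$$\chi=\max_{i,j\in J}\frac{\lambda_{\max}(\Sigma_j^{-1}\Sigma_i)}{\lambda_{\min}(\Sigma_j^{-1}\Sigma_i)}.$$

It satisfies $N_i^2\le\chi N_j^2$ for all $i,j,x,h$. Let $\vartheta=\sqrt{(K+5)/(K+4)}$.

**Assumption 2.** For each $i\in J$ there is $t_i^*>0$ such that

$$1-F_i(\vartheta t)\le\frac{1-F_i(t)}{256K^2\chi}\qquad\text{for all }t>t_i^*.$$

**Remark 3.** An $r$-decreasing density with threshold $t_i^*$ gives $1-F_i(\vartheta t)\le\vartheta^{1-r}(1-F_i(t))$ for $t>t_i^*$. Since $\log\vartheta\ge1/(2K+10)$, Assumption 2 holds when the densities are $r$-decreasing with

$$r=1+2(K+5)\log(256K^2\chi).$$

This covers normal rows, with $t_i^*=\sqrt r$, as well as Laplace and Kotz type rows. It also covers Student rows with more than $r-1$ degrees of freedom; see [8, Table 1].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n>\ell^2(K+3)$, which is the case if $n>K^2(K+3)$. Then $S(p)$ is convex for every*

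$$p>p_2^*:=\max_{i\in J}F_i\big(\max(3M_i,t_i^*)\big).$$

**Proof.** *Step 1: a common radial factor.* Apply Lemma 3 with $m=K+4$. By the Gram–Schmidt procedure, choose measurably an $m\times K$ matrix $E$ with orthonormal columns whose range contains the rows of $W$. Then $Wu=WE(E^\top u)$.

By Proposition 1, given $W$, the vector $E^\top u$ has density proportional to $(1-\|y\|^2)_+$. Its norm $\rho$ is thus independent of its direction and of $W$. So $\xi$ has the law of $\rho\eta$, with $\eta$ independent of $\rho$. The function $T(r)=\mathbb P\{\rho>r\}$ satisfies

$$-rT'(r)=w(r):=\tfrac12K(K+2)\,r^K(1-r^2)_+.$$

For $t\in(0,\infty)^K$, with $t_i/0=\infty$ and $T(\infty)=0$,

$$1-G(t)=\mathbb E\max_{i\in J}T(t_i/\eta_i^+).\tag{6}$$

Let $r_*=\sqrt{(K+4)/(K+6)}$. We need three estimates:

$$w\le K/2,\qquad w\ge(K+4)\,T\ \text{ on }[r_*,1],\qquad T(\vartheta r_*)\ge1/128.\tag{7}$$

The maximum of $w$ is $K(1+2/K)^{-K/2}\le K/2$. It is attained at $\sqrt{K/(K+2)}<r_*$, and $w$ is nonincreasing beyond this point. Thus, for $r\in[r_*,1]$,

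$$T(r)\le w(r)\log(1/r_*)\le w(r)/(K+4).$$

Finally, let $\delta=1/(K+6)$. Then

$$T(\vartheta r_*)=\frac{K(K+2)}4\int_{1-\delta}^1y^{K/2-1}(1-y)\,dy\ge\frac{K(K+2)\delta^2}{8}(1-\delta)^{K/2}\ge\frac1{64}\cdot\frac12.$$

*Step 2: second differences.* Fix $h\ne0$ and $x\ne0$ with $g_i(x)>\max(3M_i,t_i^*)$ for all $i$. Let $\varphi(s)=1-G(g(x+sh))$. Define the random variable $\varrho=\min_jg_j(x)/\eta_j^+$, and let $i$ be the first index attaining this minimum.

In (6), bound the maximum below by its $i$th term when $\varrho<1$, and by zero otherwise. This bound is an equality at $s=0$. The function $y\mapsto T(e^y)$ has a bounded Lipschitz derivative, so dominated convergence and (3) give

$$\underline D:=\liminf_{s\to0}\frac{\varphi(s)+\varphi(-s)-2\varphi(0)}{s^2}\ge\mathbb E\big[w(\varrho)\,X\,\mathbf 1_{\{\varrho<1\}}\big],$$

where

$$X=\Big(\frac{2\varrho^2}{1-\varrho^2}-K\Big)(a_i+b_i)^2+a_i^2-2b_i^2+N_i^2.$$

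The identity $a_i^2-2b_i^2+4(a_i+b_i)^2+3a_i^2=2(2a_i+b_i)^2$ and the bound $|a_i|\le N_i/3$ from (4) yield

$$X\ge\Big(\frac{2\varrho^2}{1-\varrho^2}-K-4\Big)(a_i+b_i)^2+\frac23N_i^2.$$

If $r_*\le\varrho<1$, then $X\ge\frac23N_i^2$. If $\varrho<r_*$, then $X\ge-2(K+4)N_i^2$, because $(a_i+b_i)^2\le2N_i^2$.

Put $N=\min_jN_j$ and $\pi_0=\mathbb P\{\varrho<r_*\}$. Since $\mathbb ET(\varrho)=\varphi(0)$, the first two estimates in (7) and $K\chi\ge2$ give

$$\begin{aligned}\underline D&\ge(K+4)N^2\Big[\tfrac23\big(\varphi(0)-\pi_0\big)-K\chi\pi_0\Big]\\&\ge\tfrac23(K+4)N^2\big[\varphi(0)-2K\chi\pi_0\big].\end{aligned}\tag{8}$$

*Step 3: the bound on $\pi_0$.* By (7), (6), the union bound and Assumption 2,

$$\frac{\pi_0}{128}\le\mathbb ET(\vartheta\varrho)=1-G(\vartheta g(x))\le\sum_{j\in J}\frac{1-F_j(g_j(x))}{256K^2\chi}\le\frac{\varphi(0)}{256K\chi}.$$

Thus $2K\chi\pi_0\le\varphi(0)$, and (8) gives $\underline D\ge0$.

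A continuous function on an interval with $\underline D\ge0$ at every interior point is convex. Indeed, after adding $\varepsilon s^2$ and any affine function it has no interior local maximum, and one lets $\varepsilon\downarrow0$. So $1-G(g(\cdot))$ is convex on every segment that avoids the origin and satisfies $g_i>\max(3M_i,t_i^*)$ for all $i$. Lemma 2 completes the proof. □

### 4.1. A nonconvex example in every smaller dimension

The example rests on a fact about Euclidean balls $B(y,r)$ in dimension $d=n-1$.

**Lemma 5.** *Let $2\le n\le\max(K,3)$. There are $c_1,\dots,c_{K-1}\in\mathbb R^d$, of norm less than 2, such that*

$$A(b)=\operatorname{vol}\Big(B(0,\sqrt b)\setminus\bigcup_{i<K}B(c_i,1)\Big)$$

*is not convex on $(0,1)$.*

**Proof.** See Appendix C. □

**Theorem 3.** *Let $2\le n\le\max(K,3)$, $Q=\mathbb R^n$ and $D=(1,\dots,1)^\top$. There is a random matrix satisfying Assumption 1, whose rows are normal with identity covariance, such that $S(p)$ is nonconvex for a sequence of levels $p\to1$.*

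**Proof.** *Step 1: the coupling.* Take $c_1,\dots,c_{K-1}$ from Lemma 5 and $c_K=0$. Let $\varepsilon\in(0,1)$, to be fixed later. Define unit vectors in $\mathbb R\times\mathbb R^d$ by

$$\theta_i(r)=\begin{cases}\big(\sqrt{1-\|c_i\|^2/k^2},\ c_i/k\big)&\text{if }r^2\in[k^2,k^2+\varepsilon]\text{ for an integer }k\ge2,\\ e_1&\text{otherwise.}\end{cases}$$

Let $Z$ be standard normal in $\mathbb R^n$. Take $R$ distributed as $\|Z\|$ and an independent uniform orthogonal matrix $O$, and put $z_i=RO\theta_i(R)$.

Each $z_i$ is standard normal. For $x\ne0$, the vector $RO^\top x/\|x\|$ is standard normal and has norm $R$. Hence $\xi(x)$ has the law of $(\theta_i(\|Z\|)^\top Z)_{i\in J}$, and Assumption 1 holds.

*Step 2: the tail of $G$.* Let $0<b<a$. Consider positive thresholds depending on $k\to\infty$, with

$$t_1^2=\dots=t_{K-1}^2=k^2-a+o(1),\qquad t_K^2=k^2-b+o(1).$$

Put $\alpha_k=e^{-k^2/2}/(k\sqrt{2\pi})$ and $C_d=\frac12(2\pi)^{-d/2}$. We claim that

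$$\frac{1-G(t)}{\alpha_k}\longrightarrow\Psi(a,b):=e^{a/2}+C_d\int_0^\varepsilon e^{-v/2}\,U(a+v,b+v)\,dv,\tag{9}$$

where $U$ is the continuous function

$$U(a,b)=\operatorname{vol}\Big(B(0,\sqrt b)\cup\bigcup_{i<K}B(c_i,\sqrt a)\Big)-\operatorname{vol}B(0,\sqrt a).$$

Compare the event that some threshold is exceeded with the event $\{Z_1>t_1\}$, whose probability is $\alpha_k(e^{a/2}+o(1))$. For large $k$, the two events coincide outside the shells $j^2\le\|Z\|^2\le j^2+\varepsilon$. Neither meets a shell with $j<k$, and the shells with $j>k$ have total probability $o(\alpha_k)$.

On shell $k$, both events lie within a bounded distance of $ke_1$. There we use the coordinates $v=\|Z\|^2-k^2$ and $y=(Z_2,\dots,Z_n)$. Uniformly on this region, the density of $(v,y)$ is $\alpha_kC_de^{-v/2}(1+o(1))$, and

$$(\theta_i^\top Z)^2=k^2+v-\|y-c_i\|^2+o(1),\qquad Z_1^2=k^2+v-\|y\|^2.$$

Dominated convergence gives (9).

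*Step 3: three points for $\Psi$.* Since $A$ is continuous and not convex, there are $b_-,b_+\in(0,1)$ with midpoint $b_0$ such that $A(b_-)+A(b_+)<2A(b_0)$. Let $a_0=1$ and $a_\pm=1\pm\varepsilon\omega$, where $\omega\in\mathbb R$. Since $U(1,b)-A(b)$ is constant, as $\varepsilon\to0$ we have

$$\Psi(a_\pm,b_\pm)-\Psi(a_0,b_0)=\varepsilon\Big[\pm\tfrac12\sqrt e\,\omega+C_d\big(A(b_\pm)-A(b_0)\big)\Big]+o(\varepsilon).$$

Choose $\omega$ so that the two brackets are equal. Their sum is negative, so both are negative. Now fix $\varepsilon$ so small that $b_\pm<a_\pm$ and

$$\Psi(a_\pm,b_\pm)<\Psi(a_0,b_0).\tag{10}$$

*Step 4: three decisions.* Let $\mu_i=0$ for $i<K$ and $\mu_K=\frac L2e_2$, with $L>0$. The decision

$$x_k(a,b)=\Big(\frac1k+\frac a{2k^3}\Big)e_1+\frac{b-a}{Lk^2}\,e_2$$

is affine in $(a,b)$. With $\zeta=(b-a)^2/L^2$, at this decision we have

$$g_i^2=k^2-(a+\zeta)+o(1)\quad(i<K),\qquad g_K^2=k^2-(b+\zeta)+o(1).$$

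By (9), its violation probability is $\alpha_k(\Psi(a+\zeta,b+\zeta)+o(1))$.

Fix $L$ so large that these shifts preserve (10). For all large $k$, both decisions $x_k(a_\pm,b_\pm)$ then have a smaller violation probability than their midpoint $x_k(a_0,b_0)$. So $S(p_k)$ is nonconvex for $p_k=\min_\pm\mathbb P\{Vx_k(a_\pm,b_\pm)\le D\}$, and $p_k\to1$. □

Theorems 1 and 3 together give the following characterization.

**Corollary 1.** *Fix $n,K\ge2$. Eventual convexity holds for every problem (1) with normal rows, proportional covariance matrices and Assumption 1 if and only if $n>\max(K,3)$.*

**Remark 4.** Assumption 1 cannot be dropped in any dimension. To see this, append independent standard normal columns to the example with $n=2$. The sets $S(p_k)$ then have nonconvex planar sections.

For the same reason, inserting the function $G$ of that example into formula (2) gives nonconvex sets in every dimension. Thus Theorems 1 and 2 do not follow from (2) alone. They use the existence of a matrix that realizes the copula at every decision.

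### 4.2. Numerical values of the thresholds

Table 1 evaluates $p_1^*$ for three standard marginals. For centered rows, $p_1^*=1/2$.

**Table 1.** The threshold $p_1^*$ for $\max_iM_i=1$, rounded up.

| Distribution | $K=2,3$ | $K=6$ | $K=11$ |
|---|---|---|---|
| Normal | 0.842 | 0.978 | 0.999 |
| Student, 3 degrees of freedom | 0.805 | 0.931 | 0.972 |
| Cauchy | 0.750 | 0.853 | 0.898 |

The Cauchy density is not 2-decreasing, so it is excluded by the hypotheses of [8].

The threshold $p_2^*$ is much higher. For normal rows with $K=2$ and $\chi$ near 1, Remark 3 gives $t_i^*\approx10$. Theorem 2 should therefore be read as a qualitative result. We do not claim that either probability threshold is optimal.

## 5. Conclusion

When a random matrix with elliptical rows has the same copula at every nonzero decision, a lower bound on the number of variables can replace all further hypotheses on that copula. For proportional scale matrices the exact bound is $n>\max(K,3)$, and no tail condition is needed. For general scale matrices, $n>K^2(K+3)$ suffices under Assumption 2. We do not know whether a bound linear in $K$ suffices in that case.

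## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Each mixed moment $\mathbb E\prod_i\xi_i(x)^{k_i}$ is a polynomial in $x$ divided by $\prod_i\sigma_i(x)^{k_i}$. It is therefore real analytic on the connected set $\mathbb R^n\setminus\{0\}$. Being constant on an open set, it is constant everywhere. The moment generating function of $\xi(x)$ is finite near the origin, so these moments determine its law. □

**Lemma 2.** If $x\in S(p)$ is nonzero, then $F_i(g_i(x))\ge p>F_i(\tau_i)$. Hence

$$D_i-\mu_i^\top x>\tau_i\sigma_i(x),\qquad i\in J.$$

These inequalities define a convex set, which proves the second assertion.

At least one endpoint $x$ is nonzero, and it gives $D_i>(\tau_i-M_i)\sigma_i(x)\ge0$. So $Vy\le D$ implies $V(\lambda y)\le D$ for all $\lambda\in[0,1]$. Every point of a segment through the origin is such a multiple of an endpoint, and it lies in $Q$ by convexity. This proves the first assertion. □

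## Appendix B. Proof of Lemma 3

Let $L=\ell(m-1)+1$. Choose successively nonzero vectors $x_1,\dots,x_L$ such that $x_j^\top\Sigma_ix_k=0$ for all $i\in J$ and $j\ne k$. This is possible because each new vector must satisfy at most $\ell(L-1)=\ell^2(m-1)<n$ independent linear equations. Normalize them so that $\sigma_1(x_j)=1$.

The points $P_j=(\sigma_i(x_j)^2)_{i\in J}$ lie in an affine space of dimension $\ell-1$. Proposition 2 gives a partition $I_1,\dots,I_m$, weights $\lambda_j\ge0$ summing to one on each part, and a vector $\beta\in(0,\infty)^K$ such that

$$\sum_{j\in I_k}\lambda_jP_j=\beta,\qquad k=1,\dots,m.$$

Let $Y$ be the $n\times m$ matrix whose $k$th column is $\sum_{j\in I_k}\sqrt{\lambda_j}\,x_j$. Then $Y^\top\Sigma_iY$ is $\beta_i$ times the identity, so $\sigma_i(Yu)=\sqrt{\beta_i}$ for every unit vector $u$.

Let $W$ have the rows $\beta_i^{-1/2}(v_i-\mu_i)^\top Y$. For every fixed unit vector $u$, the vector $Wu=\xi(Yu)$ has the law of $\xi$. The same is then true when $u$ is uniform and independent of $V$. □

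## Appendix C. Proof of Lemma 5

Choose unit vectors $\nu_1,\dots,\nu_{K-1}\in\mathbb R^d$ as follows, and let $P=\{y:\nu_i^\top y\le1\text{ for all }i<K\}$.

*Case 1: $d\le2$.* Take all $\nu_i$ equal. Then $P$ is a half-space.

*Case 2: $d\ge3$.* Here $d\le K-1$. Let the $\nu_i$ run through the $d$ vertices of a regular simplex centered at the origin of $\mathbb R^{d-1}\times\{0\}$, with repetitions if necessary. Then $P$ is the product of a bounded simplex and a line.

As $M\to\infty$, the ratio $\operatorname{vol}(P\cap B(0,M))/M^2$ tends to $\pi/2$ if $d=2$, and to $0$ otherwise. Since $P\supset B(0,1)$, there is $M>1$ such that

$$\operatorname{vol}(P\cap B(0,M))<M^2\operatorname{vol}(P\cap B(0,1)).$$

Put $c_i=(1+\delta)\nu_i$, with $0<\delta<1/M$. The point $\delta y$ is at distance at least 1 from $c_i$ exactly when

$$2(1+\delta)\nu_i^\top y\le2+\delta+\delta\|y\|^2.$$

Hence, for each fixed $r>0$, we have $\delta^{-d}A(\delta^2r^2)\to\operatorname{vol}(P\cap B(0,r))$ as $\delta\to0$. For small $\delta$, it follows that $A(\delta^2M^2)<M^2A(\delta^2)$. If $A$ were convex, then $A(0+)=0$ would make $A(b)/b$ nondecreasing, which contradicts this inequality. □
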